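# The Number of Blocks in the Binary Space Partitioning-Tree Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The Binary Space Partitioning (BSP)-Tree process extends the Mondrian process to oblique cuts. Both processes produce finitely many blocks from a finite budget, and the usual argument for this fact bounds the number of blocks by a geometric tail. We determine how far this bound can be improved. For a fixed budget, a convex polytope in $\mathbb R^d$ and any weight measure whose cut normals span $\mathbb R^d$, the probability of $n$ blocks is $\exp(-n\log\log\cdots\log n+O(n))$, with exactly $d$ logarithms. The lower bound comes from an explicit nested slicing of the domain. We also determine the exponent up to $o(n)$ for every such measure in the plane. In higher dimensions we do so for a class containing the uniform process, the process underlying the BSP-Forest and the Mondrian process on a box. Conditioned on having $n$ blocks, the uniform planar process on a polygon of diameter $D$ has total block perimeter asymptotic to $Dn/\log n$.

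## 1 Introduction

Stochastic partition processes serve as priors for decision trees and relational models. Each block usually carries its own parameter, so the distribution of the number of blocks determines how strongly the prior penalizes a complex model. In the Mondrian process [1] and the BSP-Tree process of Fan, Li and Sisson [2], this distribution is not specified by the user. It is induced by a budget $\tau$ and by weights on the cut directions.

Little is known about its tail. Fan, Li and Sisson [2, Supplementary Material A] observe that a cut adds at most twice the diameter of the domain to the total perimeter. The cutting rate therefore grows at most linearly in the number of blocks, and the process terminates. By comparison with a linear birth process, the number of blocks $N_\tau$ satisfies $\mathbb P(N_\tau\ge n)\le e^{-cn}$ for large $n$. On an interval the cuts form a Poisson process, whose tail $e^{-n\log n+O(n)}$ is much lighter. One may hope for this Poisson tail in the plane as well, at least for well-chosen weights.

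We show that neither rate is correct. Write $\log_k$ for the $k$-fold iterated natural logarithm, with $\log_0n=n$. For a fixed budget, a convex polytope in $\mathbb R^d$ and cut normals spanning $\mathbb R^d$, we prove
$$\mathbb P(N_\tau=n)=\exp\big(-n\log_dn+O(n)\big).$$
In the plane, the geometric bound thus improves to $e^{-n\log\log n+O(n)}$, and no choice of budget or spanning weights improves it further.

The budget, the domain and the weights first appear in the term of order $n$. We give a variational formula for this term, valid for all weights in the plane and for two classes of weights in higher dimensions. For example,
$$\mathbb P(N_\tau=n)^{1/n}\sim\frac{\sqrt2\,\tau}{\log n}\qquad\text{and}\qquad \mathbb P(N_\tau=n)^{1/n}\sim\frac{\tau}{\log_{d-1}n}$$
for the uniform BSP-Tree process on $[0,1]^2$ and the Mondrian process on $[0,1]^d$, respectively. In the same settings we find the total cutting rate of a partition conditioned to have $n$ blocks.

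## 2 Related Work

The Mondrian process [1] uses axis-aligned cuts, while the BSP-Tree process [2] allows weighted oblique cuts in the plane. Higher-dimensional versions include the BSP-Forest [3], whose cuts involve two coordinates at a time, and random tessellation forests [4]. These partitions are instances of the iteration stable (STIT) tessellations of Nagel and Weiss [5]; see O'Reilly and Tran [6]. Nagel and Biehler [7, Theorem 4.2] show that, within a broad class of cell division rules, STIT processes are the only stationary self-consistent ones.

The low moments of these partitions are well understood. The Mondrian process on the unit cube has $(1+\tau)^d$ blocks on average [8]. Schreiber and Thäle obtain means, variances and limit theorems for STIT tessellations by martingale methods [9–12]. They use the recursion between sums of intrinsic volumes [11], and our functionals $V_j$ below are its standard weighted version. The strongest general tail estimate that we know is the comparison with a Furry–Yule process in [5, Lemma 1], also used in [9], which gives a geometric tail. We are not aware of a previous determination of the tail, even for the planar Mondrian process.

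Iterated logarithms are familiar from Poisson mixtures of Poisson laws, such as Neyman's Type A distribution [13], and this analogy guides our construction. In the theory of Bayesian trees, prior bounds of the form $\mathbb P(N\ge n)\le e^{-cn\log n}$ are used to control model complexity [14, 15]. Our results show that this bound is unavailable for the processes considered here when $d\ge2$.

## 3 The Number of Blocks

### 3.1 Definitions and notations

Let $\Box\subset\mathbb R^d$, $d\ge2$, be a convex polytope with nonempty interior and diameter $D$. A *weight measure* $\omega$ is a finite, even Borel measure on the unit sphere $\mathbb S$ whose support spans $\mathbb R^d$. The cut measure $\lambda$ is the image of $\frac12\omega(du)\,dq$ under $(u,q)\mapsto\{x:\langle x,u\rangle=q\}$.

The partition $\boxplus_t$ starts from $\boxplus_0=\{\Box\}$. Independently of the other blocks, a block $K$ is cut by a hyperplane $H$ meeting it at rate $\lambda(dH)$. We denote the two closed pieces by $K^\pm$ and the section by $F=K\cap H$. The number of blocks of $\boxplus_t$ is $N_t$. The budget $\tau>0$ is fixed throughout.

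For $d=2$ and $\omega$ equal to arc length, the rate of a block is its perimeter, and we recover the uniform process of [2]. Unit masses at $\pm e_1,\dots,\pm e_d$ give the Mondrian process.

For a nondegenerate segment $I=[x,y]$ with unit direction $v$, and for $r\ge2$, define
$$\|I\|=\frac12\int|\langle y-x,u\rangle|\,\omega(du),\qquad p_r(I)=\frac{\omega\{u:|\langle u,v\rangle|\le1/r\}}{\omega(\mathbb S)}.$$
Thus $\|I\|$ is the rate at which $I$ is crossed, and $p_r(I)$ is the share of the weight given to cuts nearly parallel to $I$.

### 3.2 The order of the tail

The leading term depends only on the dimension (proof in Supplementary Material D).

**Proposition 1.** *For every $\Box$, $\omega$ and $\tau$ as above, there are $c,C>0$ such that, for all large $n$,*
$$\Big(\frac{c}{\log_{d-1}n}\Big)^n\le\mathbb P(N_\tau=n)\le\mathbb P(N_\tau\ge n)\le\Big(\frac{C}{\log_{d-1}n}\Big)^n.$$

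In particular, $N_\tau$ has exponential moments of every order, but $\mathbb Ee^{aN_\tau\log N_\tau}=\infty$ for every $a>0$. The latter remains true under any hyperprior on the budget and the weight measure, since it holds for each of their values.

### 3.3 The exact constant

Define
$$\kappa(r)=\sup_{I\subset\Box}\ \|I\|\,\frac{\log r}{\log\big(r/p_r(I)\big)},\tag{1}$$
where segments with $p_r(I)=0$ contribute zero. The supremum favours segments that are frequently crossed and along which parallel cuts are cheap.

In higher dimensions, the cuts must also be able to enclose such a segment. Call $u\in\mathbb S$ *$(c_0,b)$-regular* if $\omega(B(u,h))\ge c_0h^b$ for $0<h\le1$. A *$(c_0,b)$-frame* for a unit vector $v$ consists of unit vectors $u_1,\dots,u_{d-1}\perp v$ with $|\det(u_1,\dots,u_{d-1},v)|\ge c_0$. When $d\ge3$, we also require all of them to be $(c_0,b)$-regular. We consider three cases.

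- **Case (A).** $d=2$, and $\omega$ is any weight measure.
- **Case (B).** $d\ge3$, and there are $c_0,b>0$ such that every unit vector has a $(c_0,b)$-frame.
- **Case (C).** $d\ge3$, and $\omega$ has finite support containing the facet normals of $\Box$.

Case (B) includes every weight measure that dominates a positive multiple of the uniform measure or of the BSP-Forest measure. Case (C) includes the Mondrian process on a box.

In Cases (A) and (B), put $\kappa_n=\kappa(\log_{d-2}n)$. In Case (C), put $\kappa_n=\kappa_*$, the largest value of $\|I\|$ over segments $I\subset\Box$ orthogonal to $d-1$ linearly independent atoms of $\omega$. We have the following result (proof in Supplementary Material D).

**Proposition 2.** *In Cases (A), (B) and (C), as $n\to\infty$,*
$$\mathbb P(N_\tau=n)^{1/n}\ \sim\ \mathbb P(N_\tau\ge n)^{1/n}\ \sim\ \frac{\tau\kappa_n}{\log_{d-1}n}.$$
*For every weight measure, $\mathbb P(N_\tau\ge n)^{1/n}\le(1+o(1))\,\tau\,\kappa(\log_{d-2}n)/\log_{d-1}n$.*

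### 3.4 The total perimeter of a large partition

Let $S_1(t)$ be the sum of the cutting rates of the blocks of $\boxplus_t$. It concentrates when the number of blocks is prescribed (proof in Supplementary Material E).

**Proposition 3.** *In Cases (A), (B) and (C), for every $\eta\in(0,1)$ there is $c>0$ such that, for all large $n$,*
$$\mathbb P\left(\Big|\frac{S_1(\tau)\log_{d-1}n}{\kappa_n\,n}-1\Big|\ge\eta\ \middle|\ N_\tau=n\right)\le e^{-cn}.$$

For the uniform planar process, $S_1$ is the total perimeter and $\kappa_n\to D$. A partition conditioned to have $n$ blocks therefore has total perimeter about $Dn/\log n$. This is within a logarithmic factor of the worst-case bound $2Dn+O(1)$ in [2]. By contrast, $n$ blocks of comparable size and bounded aspect ratio have total perimeter of order $\sqrt n$.

## 4 Nested Slicing for the BSP-Tree Process

We outline the construction behind the lower bounds; Supplementary Material C gives the details. It first creates many needle-shaped blocks, each of which keeps a cutting rate of order one. Put $r=\log_{d-2}n$.

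1. Choose a segment $I$ and put $L=\log(r/p_r(I))$. Place $m\approx n/L$ parallel, slightly shortened copies of $I$ in a $k_1\times\dots\times k_{d-1}$ array.
2. Separate the array into $k_1$ layers, each layer into $k_2$ parts, and so on, using a small fraction of the budget. Each of the resulting $m$ blocks contains one copy.
3. Use the remaining budget to make at least $n$ further cuts.

If $k_{j+1}$ is roughly $\log k_j$, the last level dominates the cost of Step 2, which has probability at least about $e^{-mL}$. Step 3 has probability at least about $(e\tau m\|I\|/n)^n$. At $m=n/L$ the product is $(\tau\|I\|/L)^n$. Each level of the array contributes one logarithm.

For the upper bound, we distinguish cuts that leave two thick pieces from cuts that remove a sliver. There can be only few cuts of the first kind. Long slivers of a nearly flat convex block can point in only a bounded number of directions, up to a small error. This restriction produces the factor $p_r(I)$ in (1).

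## 5 Applications

Table 1 lists the limit of $\kappa_n$ for several processes (derivations in Supplementary Material F).

| Weight measure | Domain | $\lim\kappa_n$ |
|---|---|---|
| Uniform, scaled so that $\Vert I\Vert$ is twice the length | Polytope in $\mathbb R^d$ | $D$ |
| Mondrian | Box in $\mathbb R^d$ | Longest side length |
| $C_1\cdot$ Mondrian $+\ C_2\cdot$ arc length, $C_1,C_2>0$ | $[0,1]^2$ | $C_1+2C_2$ |
| $\omega(B(u,h))\asymp h^\alpha$ uniformly on its support | Polygon | $\rho/(1+\alpha)$ |
| BSP-Forest: arc length on each coordinate circle | $[0,1]^d$ | $\max\{d(d-1)/\sqrt2,\ (d-2)(4+\sqrt2(d-3))\}$ |

*Table 1: Limiting constants. Here $\rho$ is the largest $\|I\|$ over segments $I\subset\Box$ orthogonal to a point of the support of $\omega$.*

**Mixed measure.** The third row is the sum of the two cut measures mixed in [2]. With $C_2=1$, its constant tends to $2$ as $C_1\downarrow0$, while the uniform process has constant $\sqrt2$. An arbitrarily small axis-aligned component thus multiplies the probability of $n$ blocks by at least $2^{n/2-o(n)}$.

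**BSP-Forest.** For $d\le3$, the best segment is a main diagonal of the cube. For $d\ge4$, it is a diagonal of a $(d-2)$-dimensional face. This segment is shorter, but a whole circle of cut normals is orthogonal to it.

## 6 Conclusions

At a fixed budget, the BSP-Tree prior penalizes $n$ blocks by $n\log_dn+O(n)$ whenever its cut normals span $\mathbb R^d$. In Cases (A)–(C), the term of order $n$ is determined by an optimization over segments of the domain.

Two questions remain open: (1) the exact constant for arbitrary weight measures when $d\ge3$; (2) estimates that are sharp at moderate $n$, since our results are asymptotic and iterated logarithms grow very slowly.

# Supplementary Material

Positive constants $c,C$ may change from line to line. They depend only on $\Box,\omega,\tau$ and parameters declared fixed. We always write $r=\log_{d-2}n$, so that $\log r=\log_{d-1}n$. The width of $K$ in direction $u$ is $w_K(u)$.

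## A Justification on the block functionals

For a nonempty compact convex set $K$, put $V_0(K)=1$ and
$$V_j(K)=\frac1{j!}\,\lambda^{\otimes j}\{(H_1,\dots,H_j):K\cap H_1\cap\dots\cap H_j\ne\emptyset\},$$
and put $V_j(\emptyset)=0$. These functionals are monotone under inclusion. The cutting rate of $K$ is $V_1(K)=\frac12\int w_K\,d\omega$, and $V_1(I)=\|I\|$ for a segment.

**Lemma 1.** *Let $\Delta_j(K)$ be the largest $j$-volume of a $j$-simplex in $K$.*

*(a) For every cut, $V_j(K^+)+V_j(K^-)=V_j(K)+V_j(F)$.*

*(b) $\int V_j(K\cap H)\,\lambda(dH)=(j+1)V_{j+1}(K)$.*

*(c) $c\Delta_j(K)\le V_j(K)\le C\Delta_j(K)$ for $1\le j\le d$, and $V_j=0$ for $j>d$.*

*Proof.* By convexity, a flat meets both $K^+$ and $K^-$ exactly when it meets $F$. This gives (a). Part (b) is Fubini's theorem.

For (c), let $Ux=(\langle x,u_1\rangle,\dots,\langle x,u_j\rangle)$. Then
$$V_j(K)=\frac1{2^jj!}\int\operatorname{vol}_j(UK)\,\omega(du_1)\cdots\omega(du_j),$$
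which vanishes for $j>d$. The volume of a compact convex set in $\mathbb R^j$ is at most a constant times that of its largest simplex. Every simplex in $UK$ is the image of a simplex in $K$, and $U$ has norm at most $\sqrt j$. This proves the upper bound.

For a simplex $T$ parallel to a $j$-dimensional subspace $E$, we have $\operatorname{vol}_j(UT)=|\det(U|_E)|\operatorname{vol}_j(T)$. The integral of $|\det(U|_E)|$ is continuous in $E$. It is positive because the projection of the support of $\omega$ spans $E$. Compactness of the Grassmannian and monotonicity give the lower bound. ∎

Put $S_j(t)=\sum_{K\in\boxplus_t}V_j(K)$. By Lemma 1, each $S_j$ is nondecreasing with jumps $V_j(F)$, the sum $S_d$ is constant, and $S_j=0$ for $j>d$. The process does not explode, because its jump rate satisfies $S_1(t)\le V_1(\Box)N_t$.

For every bounded measurable function $g(K,H)$,
$$\mathbb E\exp\Big(\sum_{\text{cuts up to }\tau}g(K,H)-\int_0^\tau\sum_{K\in\boxplus_t}\int_{H\cap K\ne\emptyset}\big(e^{g(K,H)}-1\big)\lambda(dH)\,dt\Big)\le1.\tag{2}$$
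Indeed, as a function of the terminal time, this exponential is the usual nonnegative local martingale of a marked point process, started at one [16, Chapter VIII].

**Lemma 2.** *For $1\le j\le d-1$ and all large $y$, $\ \mathbb P(S_j(\tau)>y)\le\exp(-cy\log_{d-j}y)$.*

*Proof.* Put $M=V_j(\Box)$, $\sigma=\frac12\log_{d-j}y$ and $y'=ye^{-\sigma}\ge\sqrt y$. Take $g=\sigma V_j(F)/M$. Convexity gives $e^g-1\le e^\sigma V_j(F)/M$. By Lemma 1(b), the time integral in (2) is at most $Ce^\sigma S_{j+1}(\tau)$. Hence
$$\mathbb P\big(S_j(\tau)>y,\ S_{j+1}(\tau)\le y'\big)\le e^{-\sigma(y-M)/M+Cy}\le e^{-c\sigma y}.$$
If $j=d-1$, then $S_d\le y'$ for large $y$, and we are done. For $j<d-1$, use downward induction. Since $\log_{d-j-1}y'\ge\frac12e^{2\sigma}$, it gives $\mathbb P(S_{j+1}(\tau)>y')\le\exp(-cye^\sigma)$. Adding the two bounds completes the proof. ∎

**Lemma 3.** *For some $c_0>0$, there are $d-1$ linearly independent $(c_0,d)$-regular vectors. Any fixed segment $I\subset\Box$ orthogonal to them has $p_r(I)\ge cr^{-d}$. In particular, $c\le\kappa(r)\le C$ for all large $r$.*

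*Proof.* Cover $\mathbb S$ by $C2^{k(d-1)}$ Borel sets of diameter less than $2^{-k}$. Any of these that meets $\{u:\omega(B(u,2^{-k}))<2^{-kd}\}$ has mass less than $2^{-kd}$. This exceptional set therefore has mass at most $C2^{-k}$.

By the Borel–Cantelli lemma, $\omega$-almost every $u$ is $(c_u,d)$-regular for some $c_u>0$. A set of full mass spans $\mathbb R^d$, which proves the first claim. If $u_1$ is one of the chosen vectors, the set defining $p_r(I)$ contains $B(u_1,1/r)\cap\mathbb S$. This gives the bound on $p_r(I)$ and the lower bound on $\kappa(r)$. Finally, $\kappa(r)\le V_1(\Box)$. ∎

## B Thick and thin cuts

Given $\epsilon>0$, call a cut *thick* if both $V_2(K^+)\ge\epsilon$ and $V_2(K^-)\ge\epsilon$, and *thin* otherwise. A thin cut has $V_2(F)<\epsilon$.

**Lemma 4.** *At most $S_2(\tau)/\epsilon$ thick cuts occur up to time $\tau$.*

*Proof.* In the tree of all blocks created up to time $\tau$, those with $V_2\ge\epsilon$ form a subtree closed under taking parents. Thick cuts are its nodes with two children, so their number is at most the number of its leaves. Distinct leaves have disjoint sets of descendants in $\boxplus_\tau$. By Lemma 1(a), each such set contributes at least $\epsilon$ to $S_2(\tau)$. ∎

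**Lemma 5.** *Fix $s>0$, and let $\epsilon$ be sufficiently small. For a block $K$, let $\mathcal T$ be the set of thin cuts $H$ whose section $F$ and unit normal $u$ satisfy*
$$\operatorname{diam}F\ge s,\qquad w_K(u)>\epsilon^{-3}V_3(K).$$
*For $H\in\mathcal T$, let $I_H$ be a segment in $F$ of greatest Euclidean length. Then, with constants independent of $K$:*

*(a) $V_1(F)\le\|I_H\|+C\epsilon$ and $w_K(u)\le CV_2(K)$;*

*(b) the directions of the segments $I_H$, $H\in\mathcal T$, lie in at most $C$ balls of radius $C\epsilon$.*

*Proof.* Lemma 1(c) with $j=2$ has the following consequence.

> (∗) If a compact convex set $Q$ contains a segment of length at least $s$, then $Q$ lies within distance $CV_2(Q)$ of the line through that segment.

Apply (∗) to $K$ and $I_H\perp u$ to bound $w_K(u)$. Since $I_H$ is a diameter of $F$, the orthogonal projection of $F$ on its line is $I_H$. Thus (∗) also places $F$ within $C\epsilon$ of $I_H$. Integrating widths completes (a).

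If $V_2(K)<\epsilon$ and $\mathcal T$ is nonempty, then $K$ lies within $C\epsilon$ of one line, and (b) follows. Suppose that $V_2(K)\ge\epsilon$.

*Reduction to a plane.* Let $E$ be the plane of a largest triangle in $K$, whose area is at least $c\epsilon$. Place the origin in $E$, denote orthogonal projection on $E$ by a prime, and put $a=\max_{p\in K}|p-p'|$. If $d=2$, then $a=0$. In general, Lemma 1(c) applied to tetrahedra over this triangle gives, for $H\in\mathcal T$,
$$a\le CV_3(K)/\epsilon\le C\epsilon^2w_K(u)\le C\epsilon^2(D|u'|+2a).$$
For small $\epsilon$ this implies $a\le\epsilon|u'|$. Also $u'\neq0$, because $w_K(u)>0$.

Write $I_H=[x,y]$, and orient $u$ towards a piece $K^+$ with $V_2(K^+)<\epsilon$. By (∗), every $p\in K^+$ can be written as $p=x+\xi(y-x)+e$, with $|\xi|\le C$ and $|e|\le C\epsilon$. This representation also gives $|e-e'|\le Ca$. Therefore
$$\langle p-x,u\rangle=\langle e,u\rangle\le|e'||u'|+|e-e'|\le C\epsilon|u'|.$$
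For $p\in K^-$ the left side is nonpositive. Its value is unchanged if $x$ is replaced by $y$, and it changes by at most $2a$ on projecting to $E$. With $\nu=u'/|u'|$, we obtain
$$\langle p'-x',\nu\rangle\le C\epsilon,\qquad\langle p'-y',\nu\rangle\le C\epsilon\qquad\text{for all }p\in K.\tag{3}$$
In particular $|\langle y'-x',\nu\rangle|\le C\epsilon$. Since $a\le\epsilon$, the direction of $I_H$ is within $C\epsilon$ of a unit vector of $E$ orthogonal to $\nu$. It suffices to cover the vectors $\nu$.

*Counting directions.* Use orthonormal coordinates on $E$. Dividing the circle into four arcs, we may assume that $\nu$ is a positive multiple of $(1,t)$ with $|t|\le1$. Then $|y_1-x_1|\le|y_2-x_2|+C\epsilon$, while $|y'-x'|\ge s-2\epsilon$. We can thus label the endpoints so that $y_2-x_2\ge s/2$.

Take a second such cut, with parameter $\tilde t>t$ and endpoints $\tilde x,\tilde y$. By (3),
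$$(\tilde x_1-y_1)+t(\tilde x_2-y_2)\le C\epsilon,\qquad(y_1-\tilde x_1)+\tilde t(y_2-\tilde x_2)\le C\epsilon.$$
Adding gives $(\tilde t-t)(y_2-\tilde x_2)\le C'\epsilon$. If $\tilde t-t\ge4C'\epsilon/s$, then
$$\tilde x_2\ge y_2-s/4\ge x_2+s/4.$$
A set of parameters with spacing at least $4C'\epsilon/s$ therefore has at most $4D/s+1$ elements. A maximal such set supplies the cover. ∎

In the next two lemmas, $\bar\kappa$ denotes either $\kappa(r)$, for an arbitrary weight measure, or $\kappa_*$ in Case (C). Fix $\delta\in(0,1)$ and put
$$\epsilon=r^{-1+\delta/d},\qquad\beta=(1-\delta)\frac{\log r}{\bar\kappa}.$$
By Lemma 3, and since $\kappa_*$ is a positive constant, $\beta\asymp\log r$.

**Lemma 6.** *There are constants $C,C_*$ such that, for all large $r$ and every block $K$,*
$$\int_{\rm thin}\big(e^{\beta V_1(F)}-1\big)\lambda(dH)\le CV_2(K)/\epsilon+r^{C_*}V_3(K).$$

*Proof.* First let $\bar\kappa=\kappa(r)$. If $V_1(F)\le\bar\kappa$, the integrand is at most $\beta r^{1-\delta}V_1(F)$. By Lemma 1(b), these cuts contribute at most
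$$2\beta r^{1-\delta}V_2(K)\le CV_2(K)/\epsilon.\tag{4}$$
All other cuts have $\operatorname{diam}F\ge s$ for a constant $s>0$. Those with $w_K(u)\le\epsilon^{-3}V_3(K)$ have total measure at most $Cr^3V_3(K)$. Their integrand is at most $e^{\beta V_1(\Box)}\le r^C$, so they account for the second term.

The remaining cuts belong to $\mathcal T$. By Lemma 5(b), they can be divided into at most $C(\epsilon r)^{d-1}$ groups, within each of which the directions of the $I_H$ differ by at most $1/r$. In one group, choose a segment $I$ among the $I_H$ with $\|I\|$ within $\epsilon$ of the supremum. Let $v$ be its direction.

Every cut of this group meets $K$ and satisfies $|\langle u,v\rangle|\le1/r$ and $w_K(u)\le CV_2(K)$. The set of hyperplanes with these properties has measure at most $Cp_r(I)V_2(K)$. By Lemma 5(a) and $\beta\epsilon\to0$, the integrand on the group is at most $Ce^{\beta\|I\|}$.

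If $p_r(I)=0$, the group contributes nothing. Otherwise (1) gives
$$p_r(I)\,e^{\beta\|I\|}\le p_r(I)\big(r/p_r(I)\big)^{1-\delta}\le r^{1-\delta}.$$
All groups together contribute at most $C(\epsilon r)^{d-1}r^{1-\delta}V_2(K)=CV_2(K)/\epsilon$.

Now consider Case (C), with $\bar\kappa=\kappa_*$ and finite support $A$. Every section has the form
$$\{x:\langle x,u\rangle\le q_u\text{ for all }u\in A\},\tag{5}$$
where we may take $q_u$ to be its support function at $u$. Hoffman's bound [17] states that the distance from a point to a nonempty set (5) is at most a constant, depending only on $A$, times the largest violation of its inequalities. Since support functions converge under Hausdorff convergence, Hausdorff limits of sections again have the form (5).

A limit of sections with $V_2\to0$ is a point or a segment, by Lemma 1(c). If it is a segment, the constraints active at its midpoint have normals spanning its orthogonal complement. Hence $V_1$ of the limit is at most $\kappa_*$. By compactness and continuity of $V_1$, thin cuts satisfy $V_1(F)\le\kappa_*+o(1)$ uniformly as $r\to\infty$. The estimate (4), with $r^{1-\delta+o(1)}$ on the left, then applies to all thin cuts. ∎

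**Lemma 7.** *Fix $\zeta>0$. For all large $n$, there is an event $G_n$ with $\mathbb P(G_n^c)\le r^{-n}$ and*
$$\mathbb E\big[e^{(1-\zeta)\beta S_1(\tau)};\ N_\tau\ge n,\ G_n\big]\le\Big(\frac{\tau}{\zeta\beta}\Big)^ne^{o(n)}.$$

*Proof.* Write $S_j=S_j(\tau)$ and $z=\zeta\beta/\tau$, so that $z\ge1$ for large $n$. In (2), take
$$g=\log z+\beta V_1(F)\mathbf 1_{\rm thin}.$$
By Lemmas 1(a) and 4,
$$\sum g\ge(N_\tau-1)\log z+\beta S_1-\beta V_1(\Box)(1+S_2/\epsilon).$$
Also $e^g-1\le z+z(e^{\beta V_1(F)}-1)\mathbf 1_{\rm thin}$. By Lemma 6 and monotonicity in time, the time integral in (2) is at most
$$\zeta\beta\big(S_1+CS_2/\epsilon+r^{C_*}S_3\big).$$
Consequently,
$$\mathbb E\big[z^{N_\tau-1}e^{(1-\zeta)\beta S_1-R}\big]\le1,\qquad R=C\beta\big(1+S_2/\epsilon+r^{C_*}S_3\big).$$
Define
$$G_n=\{S_2\le n\epsilon/(\log r)^2,\quad S_3\le nr^{-C_*-1}\}.$$
On $G_n$ we have $R=o(n)$ uniformly. Since $z=e^{o(n)}$, the expectation bound follows.

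For $d=2$, the first threshold tends to infinity, $S_2$ is constant and $S_3=0$. Thus $G_n$ is certain for large $n$.

For $d\ge3$, both thresholds exceed $\sqrt n$. By Lemma 2, the first condition fails with probability at most $\exp(-cnr^{\delta/d}/(\log r)^2)$. The second is certain if $d=3$. If $d\ge4$, it fails with probability at most $\exp(-cne^rr^{-C_*-1})$, because $\log_{d-3}n=e^r$. The sum of these bounds is at most $r^{-n}$ for large $n$. ∎

## C Probability of the nested slicing

**Lemma 8.** *Fix $c_0,b,c_1>0$. For each large $n$, let $I=I_n\subset\Box$ be a segment whose direction has a $(c_0,b)$-frame. Put $L=\log(r/p_r(I))$, and suppose that $\|I\|/L\ge c_1/\log r$. Then*
$$\mathbb P(N_\tau=n)^{1/n}\ge(1-o(1))\,\tau\|I\|/L.$$

*Proof.* The assumptions give $\log r\le L\le C\log r$. Fix $\eta\in(0,1)$.

**Stage 1: the array.** Put
$$k_j=\Big\lfloor\frac{\log_{j-1}n}{\sqrt{\log r}}\Big\rfloor\quad(2\le j\le d-1),\qquad k_1=\Big\lfloor\frac{n}{Lk_2\cdots k_{d-1}}\Big\rfloor,\qquad m=k_1\cdots k_{d-1},$$
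where an empty product equals one. All $k_j$ tend to infinity, $m\sim n/L$, and $k_{d-1}=o(r)$. For $j\le d-2$ we have $\log k_j\le\log_jn\le2k_{j+1}\sqrt{\log r}$, and hence
$$k_1\cdots k_j\log k_j\le2m\sqrt{\log r}=o(n).\tag{6}$$

Let $v$ be the direction of $I$, let $u_1,\dots,u_{d-1}$ be its frame, and let $f_1,\dots,f_{d-1}$ be the dual basis of $v^\perp$. The determinant condition gives $|f_j|\le C$. Since
$$u=\langle u,v\rangle v+\sum_j\langle u,f_j\rangle u_j,$$
every unit vector with $|\langle u,v\rangle|\le1/r$ satisfies $|\langle u,f_j\rangle|\ge1/(2d)$ for some $j$. After relabelling the frame, the set
$$W=\{u\in\mathbb S:|\langle u,v\rangle|\le1/r,\ |\langle u,f_{d-1}\rangle|\ge1/(2d)\}$$
has $\omega(W)\ge c\,p_r(I)$.

Place the origin at a fixed interior point of $\Box$. For a small constant $a>0$, independent of $n$, convexity puts all the segments
$$I_{i_1,\dots,i_{d-1}}=(1-\eta)I+a\sum_{j=1}^{d-1}\frac{i_j}{k_j}f_j,\qquad1\le i_j\le k_j,$$
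in the interior of $\Box$.

**Stage 2: separating hyperplanes.** A *gap of level $j$* is a tuple $\gamma=(i_1,\dots,i_j)$ with $i_j<k_j$. Consider the segments whose first $j-1$ indices are $i_1,\dots,i_{j-1}$. Let $\mathcal H_\gamma$ be the set of hyperplanes that strictly separate those with $j$-th index at most $i_j$ from the rest of them.

For $j\le d-2$, the projections of the two families on $u_j$ are $a/k_j$ apart. Their projections on any $u\in B(u_j,a/(2Dk_j))$ are at least $a/(2k_j)$ apart. Regularity gives
$$\lambda(\mathcal H_\gamma)\ge ck_j^{-1-b}.\tag{7}$$

For $j=d-1$ and $u\in W$, the relevant segments project to equally spaced intervals. Each has length at most $D/r$, and consecutive ones are shifted by at least $a/(2dk_{d-1})$. Since $k_{d-1}=o(r)$, they are at least $1/r$ apart for large $n$. Thus
$$\lambda(\mathcal H_\gamma)\ge c\,p_r(I)/r=ce^{-L}.\tag{8}$$

**Stage 3: making the separating cuts.** There are $n_j=k_1\cdots k_{j-1}(k_j-1)$ gaps of level $j$, and $\sum_jn_j=m-1$. Process the levels in increasing order, and the gaps of each level in any order. For a gap $\gamma$, cut the block containing the segments adjacent to it by a hyperplane in $\mathcal H_\gamma$.

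This is well defined. By induction, during level $j$ each block contains exactly the segments with a given prefix $(i_1,\dots,i_{j-1})$ and with $j$-th index in an interval delimited by gaps already processed. At the end, each of the $m$ blocks contains one segment.

The jump rate is at most $mV_1(\Box)$ throughout. For a given order, the probability of making exactly these cuts by time $\eta\tau$ is therefore at least
$$e^{-\eta\tau mV_1(\Box)}\,\frac{(\eta\tau)^{m-1}}{(m-1)!}\prod_\gamma\lambda(\mathcal H_\gamma).$$
Different orders induce different sequences of partitions of the array, so these events are disjoint. The number of orders is
$$\prod_jn_j!\ge(m-1)!\,(d-1)^{-(m-1)},$$
by the multinomial theorem. Using (6)–(8), we obtain
$$-\log\mathbb P\big(S_1(\eta\tau)\ge(1-\eta)m\|I\|\big)\le Cm+C\sum_{j\le d-2}n_j\log k_j+mL\le n+o(n).\tag{9}$$

**Stage 4: the remaining cuts.** The jump rate never decreases. On the event in (9), the number of later cuts therefore stochastically dominates a Poisson variable with mean
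$$\mu=(1-\eta)^2\tau m\|I\|=o(n).$$
By Stirling's formula and $m\sim n/L$,
$$\mathbb P(N_\tau\ge n)\ge e^{-n-o(n)}\,e^{-\mu}\frac{\mu^n}{n!}=\Big(\frac{(1-\eta)^2\tau\|I\|}{L}\Big)^ne^{-o(n)}.\tag{10}$$

Let $T$ be the time at which the number of blocks reaches $n$. The strong Markov property gives
$$\mathbb P(N_\tau=n)=\mathbb E\big[e^{-(\tau-T)S_1(T)};\,T\le\tau\big]\ge e^{-\eta\tau n}\Big(\mathbb P(N_\tau\ge n)-\mathbb P(S_1(\tau)>\eta n)\Big).$$
By Lemma 2, the subtracted probability is at most $e^{-cn\log r}$. It is negligible compared with (10), which is at least $(c/\log r)^n$. Take $n$-th roots, let $n\to\infty$, and then let $\eta\downarrow0$. ∎

## D Proof of Propositions 1 and 2

**Upper bounds.** Lemma 7 with $\zeta=1$ gives
$$\mathbb P(N_\tau\ge n)\le\Big(\frac{\tau\bar\kappa}{(1-\delta)\log r}\Big)^ne^{o(n)}+r^{-n}.$$
The last term is negligible, and $\delta$ is arbitrary. This proves all the upper bounds in Proposition 2. Since $\kappa(r)\le C$, it also proves the upper bound in Proposition 1.

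**Lower bounds.** For Proposition 1, apply Lemma 8 to a fixed segment from Lemma 3. The vectors of that lemma form a frame after decreasing $c_0$, and $L\le C\log r$.

In Cases (A) and (B), all directions have frames with common constants; in the plane this is automatic. Choose $I_n$ attaining the supremum in (1) up to a factor $1-o(1)$. Then $\|I_n\|/L\sim\kappa(r)/\log r$, and Lemma 8 applies by Lemma 3.

In Case (C), choose a segment attaining $\kappa_*$. The independent atoms orthogonal to it form a frame, and $p_r(I)\ge c$. Thus $L=\log r+O(1)$, and Lemma 8 gives the required bound. ∎

## E Proof of Proposition 3

Take $\bar\kappa=\kappa_n$. For $x=1+\eta$, let $A_x=\{S_1(\tau)\ge x\kappa_nn/\log r\}$. For $x=1-\eta$, define $A_x$ by the reverse inequality. With $\zeta=1/x$, in both cases
$$(1-\zeta)\beta S_1(\tau)\ge(1-\delta)(x-1)n\qquad\text{on }A_x.$$
Apply Lemma 7, and divide by the value of $\mathbb P(N_\tau=n)$ from Proposition 2. This yields
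$$\mathbb P(A_x\mid N_\tau=n)\le\Big(\frac{x\,e^{-(1-\delta)(x-1)}}{1-\delta}\Big)^ne^{o(n)}+\Big(\frac{C\log r}{r}\Big)^n.$$
Since $xe^{1-x}<1$ for $x\ne1$, the first base is less than one for sufficiently small $\delta$. Summing over the two values of $x$ completes the proof. ∎

## F Constants in Table 1

A segment with $p_r(I)\asymp r^{-\alpha}$ contributes $\|I\|/(1+\alpha)+o(1)$ to (1), and no segment contributes more than $\|I\|$.

**Uniform measure.** Any orthonormal basis of $v^\perp$ is a frame, with common constants. We have $p_r(I)\asymp1/r$ uniformly in $I$, and $\max\|I\|=2D$.

**Planar measures of dimension $\alpha$.** If $p_r(I)>0$, a normal of $I$ is within $C/r$ of the support. Then $p_r(I)\le Cr^{-\alpha}$, and $\|I\|\le\rho+o(1)$ by compactness. A segment attaining $\rho$ has $p_r(I)\asymp r^{-\alpha}$.

**Mondrian process.** For $d=2$, use the preceding case with $\alpha=0$. For $d\ge3$, the segments defining $\kappa_*$ are exactly the axis-parallel ones.

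**Mixed measure.** A side of the square has $\|I\|=C_1+2C_2$ and $p_r(I)\ge c$. Segments within angle $O(1/r)$ of an axis have $\|I\|\le C_1+2C_2+o(1)$. All other segments have $p_r(I)\asymp1/r$, and contribute at most $C_1+\sqrt2C_2+o(1)$.

**BSP-Forest.** Given $v$, choose $k$ with $|v_k|\ge d^{-1/2}$. The normalized vectors $v_ke_i-v_ie_k$, $i\ne k$, lie on coordinate circles and form a basis of $v^\perp$. By compactness they are frames with common constants, so Case (A) or (B) applies.

A segment with difference vector $x\in[-1,1]^d$ has
$$\|I\|=2\sum_{i<j}(x_i^2+x_j^2)^{1/2}.$$
Fix $\eta\in(0,1)$. If every square root is at least $\eta$, then $p_r(I)\asymp1/r$ uniformly. The largest limiting contribution of these segments is $d(d-1)/\sqrt2$, attained at $x=(1,\dots,1)$.

Every other segment has two coordinates of size less than $\eta$, and so
$$\|I\|\le(d-2)\big(4+\sqrt2(d-3)\big)+C\eta.$$
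For $d\ge3$, the vector $x=(0,0,1,\dots,1)$ attains this value without the error term. It has $p_r(I)\ge c$, since it is orthogonal to an entire coordinate circle. Letting $\eta\downarrow0$ gives the last row of Table 1.
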